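# LOCAL NEAR-OPTIMALITY OF DIRICHLET MIXTURES FOR GENERAL KERNELS, AND THE BARRIER AT $n^{-1/4}$

Claude

*Autonomous unpublished manuscript*

We compare the posterior of a Dirichlet process mixture with an oracle that is told the true mixing distribution up to a relative error of one half on every set. If the oracle can estimate the density at Hellinger rate $n^{-\gamma}$, where $1/4<\gamma<1/2$, then the posterior contracts at rate $n^{-\gamma}\sqrt{\log n}$. This holds for every kernel, under two polynomial conditions linking the base measure to the kernel and the truth. The first condition alone gives the corresponding bounds for the prior mass and the averaged Bayes estimator, also for infinite-dimensional latent variables. The exponent $1/4$ cannot be lowered: for $\gamma<1/4$, no prior chosen independently of the kernel guarantees any polynomial rate.

**1. Introduction.** Let $\{\psi_z: z\in\mathscr Z\}$ be a *kernel*, that is, a jointly measurable family of probability densities on a $\sigma$-finite measure space $(\mathscr X,\mathscr A,\mu)$. Both $\mathscr X$ and $\mathscr Z$ are standard Borel spaces. A probability measure $G$ on $\mathscr Z$ defines the mixture $p_G=\int\psi_z\,dG(z)$. We give $G$ the Dirichlet process prior $\Pi$ with base measure $a\alpha$, where $a>0$ and $\alpha$ is a probability measure. A sample $X_1,\ldots,X_n$ then yields the posterior

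$$d\Pi(G\mid X_1,\ldots,X_n)\ \propto\ \prod_{i=1}^n p_G(X_i)\,d\Pi(G).$$

We ask how fast it concentrates when the sample comes from $p_0=p_{G_0}$.

Ghosal, Ghosh and van der Vaart (2000) reduced such questions to bounds on entropy and prior mass. They argued that a prior should be optimal if it spreads its mass evenly over the model. For Dirichlet priors they identified the prior mass as a major difficulty, estimated it for current status data, and left other models to later work.

That work has largely proceeded one kernel at a time. Normal kernels are treated by Ghosal and van der Vaart (2001) and Shen, Tokdar and Ghosal (2013), uniform kernels by Salomond (2014), and Laplace kernels by Gao and van der Vaart (2016) and Rousseau and Scricciolo (2024). Scricciolo (2018) points to the prior mass as the missing step for general ordinary smooth kernels. For general kernels, Wu and Ghosal (2008) give support conditions without rates. The approximation bounds of Li and Barron (2000) also apply to general kernels, but lead only to rates near $n^{-1/4}$.

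We show that, for rates faster than $n^{-1/4}$, the prior mass at $G_0$ is controlled by the difficulty of a small frequentist problem attached to $G_0$. Define

$$\mathscr N(G_0)=\{G:\tfrac12G_0\le G\le\tfrac32G_0\},\qquad r_n(G_0)=\inf_T\sup_{G\in\mathscr N(G_0)}\mathrm E_G\,h^2(T,p_G).$$

Here $G$ ranges over probability measures, $T$ ranges over density estimators based on $n$ observations, and $h$ is the Hellinger distance. An oracle told that the truth lies in $\mathscr N(G_0)$ knows the exact support of the mixing distribution, the locations of its atoms, and the order of magnitude of the mass of every set. Multiplicative neighborhoods of this kind were used to define instance optimality by Feldman, McMillan, Sivakumar and Talwar (2024), for direct observations.

Suppose that $r_n(G_0)=O(n^{-2\gamma})$ with $1/4<\gamma<1/2$. Under conditions (2.2) and (2.3) on the base measure, we prove that the Dirichlet posterior, which has none of the oracle's information, attains this bound up to a factor $\log n$. The full mixture model may have a much slower minimax rate, or none at all. We also prove that for $\gamma<1/4$ the statement fails for every prior that is chosen before the kernel. To our knowledge neither result has appeared before.

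The proof turns a risk bound into a linear approximation of the kernel, and this into a large supply of good finite mixtures. Several steps have precedents.

- The passage from risk to entropy is standard; see Yang and Barron (1999). L. Zhang (2013) related minimax risk to Kolmogorov widths in sparse Gaussian regression with arbitrary design.
- Our use of volumes to halve the dimension is in the spirit of Milman and Pisier (1987).
- Makovoz (1996) and Hayakawa, Oberhauser and Lyons (2022) obtain sparse approximations that beat Monte Carlo sampling. Our rounding lemma is a deterministic relative of the method of Bansal (2019).
- A similar threshold separates the positive result of Krieg and Ullrich (2021) on recovery from function values from the negative result of Hinrichs, Novak and Vybíral (2008).

Section 2 states the results. Sections 3 and 4 contain examples. Sections 5 and 6 develop the approximation theory, and Sections 7 and 8 complete the proofs.

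We use the normalization $h(p,q)=\|\sqrt p-\sqrt q\|_{L_2(\mu)}$, so that $h^2(p,q)\le\|p-q\|_1\le2h(p,q)$. Covering numbers are denoted by $N(\varepsilon,\cdot,\cdot)$. We write $P_0$ for the law with density $p_0$, $\mathrm E_0$ for expectation under sampling from it, and $\|\cdot\|$ for the norm of $L_2(P_0)$. The letter $C$ and the sign $\lesssim$ involve constants that depend only on $a$, $\gamma$ and the constants in the conditions being assumed.

**2. Main results.** Except in Theorem 2.4, we fix $\gamma\in(1/4,1/2)$ and put $b=\gamma/(1-2\gamma)$. Thus $b>1/2$ and $\gamma=b/(2b+1)$. The assumption on the oracle is

$$r_n(G_0)\le An^{-2\gamma}\quad\text{for every }n\ge1. \tag{2.1}$$

Two further conditions involve the base measure. They are required for fixed constants $D>0$ and $s\in(0,1)$ and every $0<\eta\le1/2$. First, there is a pair of random variables $(Z,Z')$ with

$$Z\sim G_0,\qquad \mathrm{law}(Z')\le\eta^{-D}\alpha,\qquad \mathrm E\|\psi_Z-\psi_{Z'}\|_1\le\eta. \tag{2.2}$$

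Second, there is a countable measurable partition $\{B_j\}$ of $\mathscr Z$ with

$$\sup_j\sup_{z,z'\in B_j}\|\psi_z-\psi_{z'}\|_1\le\eta,\qquad\sum_j\alpha(B_j)^s\le\eta^{-D}. \tag{2.3}$$

In general we set $\varepsilon_n=n^{-\gamma}\sqrt{\log n}$. If, for some $c>0$,

$$\psi_z\ge c\,p_0\quad\text{for every }z, \tag{2.4}$$

then we may use the smaller value $\varepsilon_n=(\log n/n)^\gamma$.

THEOREM 2.1. *Suppose that* (2.1)–(2.3) *hold. Then, for every $n\ge2$,*

$$\sup_{G\in\mathscr N(G_0)}\mathrm E_G\int h^2(p_{G'},p_G)\,d\Pi(G'\mid X_1,\ldots,X_n)\le C\varepsilon_n^2.$$

Condition (2.2) says that $\alpha$ does not neglect the region where $G_0$ lives. Two cases are easy to check.

1. Let $\mathscr Z$ be a Euclidean cube, let $z\mapsto\psi_z$ be Hölder continuous in $L_1$, and let $\alpha$ have a density bounded away from zero. Then (2.2) holds for all $G_0$ with a common $D$: take $Z'$ uniform on the cell of a fine grid that contains $Z$. The same grid gives (2.3).
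2. On any latent space, (2.2) holds if $g=dG_0/d\alpha$ exists and belongs to $L_2(\alpha)$. Take $Z'=Z$ when $g(Z)\le 4\eta^{-1}\int g^2d\alpha$, and otherwise draw $Z'$ from $\alpha$.

Condition (2.3) is a quantitative form of the summability condition of Walker (2004). It restricts the family of kernels, and not the family of mixtures. No Kullback–Leibler condition is imposed.

The constant in Theorem 2.1 depends on $G_0$ only through the constants in the conditions. Consequently a single prior is minimax within a factor $\log n$ on all neighborhoods $\mathscr N(G_0)$ that satisfy the conditions and have minimax risk of exact order $n^{-2\gamma}$, where $\gamma$ may vary with $G_0$. Classes defined by a support restriction, a moment or tail bound, or an $L_p$-bound on a mixing density contain the neighborhoods of their members once the bound is enlarged by a constant. The theorem therefore also gives adaptation over such classes.

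Without (2.3) we still obtain the prior mass and a rate for the Bayes estimator. Let $\hat p_i=\int p_G\,d\Pi(G\mid X_1,\ldots,X_i)$.

THEOREM 2.2. *Suppose that* (2.1) *and* (2.2) *hold. Then, for every $G\in\mathscr N(G_0)$, $0<\varepsilon\le1/2$ and $n\ge2$,*

$$\Pi\big(G':h(p_{G'},p_G)\le\varepsilon\big)\ge\exp\big(-C\varepsilon^{-1/b}\log(1/\varepsilon)\big), \tag{2.5}$$

$$\frac1n\sum_{i=0}^{n-1}\mathrm E_G\,h^2(\hat p_i,p_G)\le C\varepsilon_n^2. \tag{2.6}$$

By convexity of $h^2$, the average of $\hat p_0,\ldots,\hat p_{n-1}$ has risk at most $C\varepsilon_n^2$.

The next theorem explains the exponent in (2.5) and gives a way to verify (2.1). Let $\mathscr P(G_0)=\{p_G:G\in\mathscr N(G_0)\}$ and $\phi_z=\psi_z/p_0$. Define the *average widths*

$$\delta_d(G_0)=\inf_{\dim V\le d}\int\mathrm{dist}(\phi_z,V)\,dG_0(z).$$

The infimum is over subspaces $V$ of $L_2(P_0)$, and the distance is infinite if $\phi_z\notin L_2(P_0)$.

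THEOREM 2.3. *For every kernel and every $G_0$, the following statements are equivalent:*

(i) *$r_n(G_0)\le A_1n^{-2\gamma}$ for some $A_1$ and all $n\ge1$;*

(ii) *$\log N(\varepsilon,\mathscr P(G_0),h)\le A_2\varepsilon^{-1/b}$ for some $A_2$ and all $\varepsilon>0$;*

(iii) *$\delta_d(G_0)\le A_3d^{1/2-b}$ for some $A_3$ and all $d\ge1$.*

*Each constant can be bounded in terms of $\gamma$ and either of the other two.*

If the order in (ii) is exact, a packing argument shows that no prior satisfies a bound better than (2.5) throughout $\mathscr N(G_0)$, apart from the logarithm and the constant. In this sense the Dirichlet process is evenly spread over all these local models at once.

A simple sufficient condition involves the *score operator* $S:L_2(G_0)\to L_2(P_0)$, given by

$$Sg=\int g(z)\phi_z\,dG_0(z)=\mathrm E\big(g(Z)\mid X=\cdot\,\big),$$

where $Z\sim G_0$ and $X$ has density $\psi_Z$ given $Z$. If $S$ is compact with singular values $O(j^{-b})$, then (2.1) holds. This follows from Lemma 5.1, applied to the span of the first $\lceil n^{1-2\gamma}\rceil$ singular functions.

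The restriction on $\gamma$ cannot be removed by changing the prior.

THEOREM 2.4. *Let $\mathscr Z=(0,1]$, let $\alpha$ be Lebesgue measure, and let $0<\gamma<1/4$ and $\kappa>0$. For any sequence of priors $\Pi_n$ on the probability measures on $\mathscr Z$, there exist a kernel and a $G_0\in\mathscr N(\alpha)$ such that* (2.1)–(2.4) *hold with suitable constants, and yet*

$$\liminf_{n\to\infty}\mathrm E_0\Pi_n\big(G:h(p_G,p_0)\le n^{-\kappa}\mid X_1,\ldots,X_n\big)=0.$$

We do not treat the boundary case $\gamma=1/4$, and we do not claim that the powers of $\log n$ are optimal. The comparison with the oracle concerns polynomial bounds valid for all sample sizes, not the value of $r_n(G_0)$ at a single $n$.

**3. Location mixtures.** In the first example we verify (iii). In the second we use a known frequentist bound.

EXAMPLE 3.1 (Laplace kernel). Let $\psi_z(x)=\frac12e^{-|x-z|}$ for $z\in[-1,1]$, and let $\alpha$ have a density bounded away from zero. Then (2.2)–(2.4) hold for every $G_0$. Suppose that for some $d_0\in(0,1]$ and all $t\le1$ the support of $G_0$ can be covered by $O(t^{-d_0})$ subintervals of length $t$.

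For $z\in[u,u+t]$ the function

$$\psi_z-\frac{\sinh(u+t-z)}{\sinh t}\,\psi_u-\frac{\sinh(z-u)}{\sinh t}\,\psi_{u+t}$$

vanishes outside $(u,u+t)$ and has a bounded Lipschitz constant. Since $p_0$ is bounded away from zero on $[-1,1]$, its quotient by $p_0$ has norm $O(t^{3/2})$. Hence $\delta_d(G_0)\lesssim d^{-3/(2d_0)}$, and the posterior contracts at rate

$$(\log n/n)^{(d_0+3)/(4d_0+6)}.$$

The choice $d_0=1$ gives the exponent $2/5$ for every $G_0$. Gao and van der Vaart (2016) obtained $3/8$ for this prior. Rousseau and Scricciolo (2024) obtained $2/5$, up to logarithms, for mixing distributions with a density and a smoothed prior. Here the exponent also improves automatically when the support is thin.

EXAMPLE 3.2 (Heavy tails). Let $\psi_z$ be the $N(z,1)$ density, $z\in\mathbb R$, and let $\alpha$ be the Cauchy distribution. Intervals of length $\eta$ give (2.3) with $s=3/4$. Suppose that $G_0$ has a finite absolute moment of order $q>1$. Then (2.2) follows by using the grid construction when $|Z|\le C\eta^{-1/q}$ and drawing $Z'$ from $\alpha$ otherwise.

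C.-H. Zhang (2009) shows that the maximum likelihood estimator has Hellinger rate $n^{-q/(2q+2)}$ up to a power of $\log n$, uniformly over mixing distributions with bounded $q$th moment. Thus (2.1) holds for every $\gamma<q/(2q+2)$. The posterior attains all these exponents without knowledge of $q$.

**4. Censored observations.** The second example below has an infinite-dimensional latent variable.

EXAMPLE 4.1 (Current status data). We observe $(T,1\{Z\le T\})$, where $Z\in[0,1]$ and $T$ is independent of $Z$ with a bounded density. Let $\alpha$ have a density bounded away from zero. The kernel is Lipschitz in $L_1$, so (2.2) and (2.3) hold. The whole model has Hellinger entropy $O(1/\varepsilon)$ [Ghosal, Ghosh and van der Vaart (2000), Example 6.1], which gives (ii) with $b=1$.

The posterior therefore contracts at rate $n^{-1/3}\sqrt{\log n}$, uniformly over all $G_0$. The cited example has the smaller factor $(\log n)^{1/3}$, but assumes that the true distribution function is continuous and bounded away from 0 and 1 on the range of $T$.

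EXAMPLE 4.2 (Recurrent status). Let $\mathscr Z$ consist of the right-continuous paths $z:[0,1]\to\{0,1\}$ with a finite number $\nu(z)$ of jumps. We observe $(T,Z(T))$ for an independent uniform time $T$. The model contains every binary regression with a step regression function, so it is not totally bounded.

Let $\alpha$ be the law of a stationary two-state Markov chain with unit jump rates. Suppose that $dG_0/d\alpha\in L_2(\alpha)$ and that $p_0$ is bounded away from zero. A path $z$ can be made constant on each of $d$ equal intervals by changing it on a set of length at most $\nu(z)/d$. Hence

$$\delta_{2d}(G_0)\lesssim d^{-1/2}\int\sqrt\nu\,dG_0,$$

and the integral is finite by the Cauchy–Schwarz inequality. Theorem 2.2 applies with $\gamma=1/3$.

**5. Widths of the local model.** In this section we prove Theorem 2.3. We begin with the usual bound for projection estimators.

LEMMA 5.1. *Let $p_*$ be a density and $\mathscr C$ a convex set of densities with $p_*/2\le p\le2p_*$. Suppose that, for all $p\in\mathscr C$, the function $p/p_*-1$ lies within distance $\beta$ of a fixed subspace $V\subset L_2(P_*)$ of dimension at most $d$. Then some estimator has squared Hellinger risk at most $2d/n+\beta^2$ throughout $\mathscr C$.*

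PROOF. Let $(f_j)$ be an orthonormal basis of $V$ and $\mathbb P_n$ the empirical measure. The statistic $\sum_j(\mathbb P_nf_j-P_*f_j)f_j$ is unbiased for the projection of $p/p_*-1$ on $V$, and its total variance is at most $2d/n$. Project it onto the closure of the convex set $\{p/p_*-1:p\in\mathscr C\}$, which does not increase the error, and call the result $\hat f$. Then $h(p_*(1+\hat f),p)$ is at most the $L_2(P_*)$-error of $\hat f$. □

At the outset we do not know that $\phi_z$ is square integrable, so we work with its finite-dimensional projections. For $G_0$-almost every $z$, the density $\psi_z$ vanishes almost everywhere on $\{p_0=0\}$. If $E\subset L_2(P_0)$ has a finite orthonormal basis $(f_j)$, put

$$\phi_z^E=\sum_j\Big(\int f_j\psi_z\,d\mu\Big)f_j.$$

The coefficients are the conditional expectations $\mathrm E(f_j(X)\mid Z=z)$. Therefore, for bounded $g$,

$$\int\|\phi_z^E\|^2\,dG_0(z)\le\dim E,\qquad\int g(z)\phi_z^E\,dG_0(z)=\mathrm{Proj}_E\,Sg. \tag{5.1}$$

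If $F\subset E$, then $\phi_z^F$ is the projection of $\phi_z^E$ on $F$.

We use the following formula of Vitale (1991). If $Y,Y_1,\ldots,Y_d$ are i.i.d. integrable vectors in $\mathbb R^d$, then

$$\mathrm{vol}_d\{\mathrm E(gY):0\le g\le1\}=\frac1{d!}\,\mathrm E|\det(Y_1,\ldots,Y_d)|, \tag{5.2}$$

where $g$ ranges over random variables. Let $\mathscr K'=\{Sg:0\le g\le1\}$.

LEMMA 5.2. *Suppose that $\mathscr K'$ can be covered by at most $e^d$ balls of radius $\rho$, and let $d<\dim E\le2d$. Then there is a subspace $F\subset E$ of dimension $d$ with*

$$\int\|\phi_z^E-\phi_z^F\|\,dG_0(z)\le50\sqrt d\,\rho.$$

PROOF. Let $\delta$ be the infimum of the left side over all such $F$. It is also a lower bound for subspaces of smaller dimension. Take $Z_1,\ldots,Z_d$ i.i.d. from $G_0$ and put $Y_i=\phi^E_{Z_i}$. The parallelepiped spanned by these vectors has $d$-dimensional volume

$$\prod_{i=1}^d\mathrm{dist}\big(Y_i,\mathrm{span}(Y_1,\ldots,Y_{i-1})\big).$$

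By successive conditioning, its expectation is at least $\delta^d$.

Fix an orthonormal basis of $E$. By the Cauchy–Binet formula, the volume is at most the sum of the absolute values of the $d\times d$ minors of $(Y_1,\ldots,Y_d)$. There are at most $4^d$ minors, so one of them has expected absolute value at least $(\delta/4)^d$. By (5.1) and (5.2), the projection of $\mathscr K'$ on the corresponding coordinate subspace has volume at least $(\delta/4)^d/d!\ge(\delta/(4d))^d$.

This projection is covered by at most $e^d$ balls of radius $\rho$, so its volume is at most $(e\rho)^d(2\pi e/d)^{d/2}$. Hence $\delta\le4e\sqrt{2\pi e}\,\sqrt d\,\rho<50\sqrt d\,\rho$. □

PROOF OF THEOREM 2.3. Let $\mathscr K=\{Sg:|g|\le1/2,\ \int g\,dG_0=0\}$. Then $\mathscr P(G_0)=\{p_0(1+f):f\in\mathscr K\}$, and $|f|\le1/2$ for $f\in\mathscr K$. If $p,p'$ correspond to $f,f'\in\mathscr K$, then

$$\tfrac16\|f-f'\|^2\le h^2(p,p')\le\tfrac12\|f-f'\|^2,\qquad\int p\log\frac p{p'}\,d\mu\le2\|f-f'\|^2. \tag{5.3}$$

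*(i) implies (ii).* Let $\varepsilon\le1$, and take $N$ points of $\mathscr K$ that are $\varepsilon$-separated and lie in a ball of radius $2\varepsilon$. By (5.3), their Kullback–Leibler divergences are at most $32\varepsilon^2$. If $\log N\ge64n\varepsilon^2+2\log2$, Fano's inequality shows that every test among these points has maximal error probability at least $1/2$. It follows that $r_n(G_0)\ge\varepsilon^2/48$.

Choose the least $n$ with $A_1n^{-2\gamma}<\varepsilon^2/48$. We conclude that

$$\log N\le64n\varepsilon^2+2\log2\lesssim\varepsilon^{2-1/\gamma}=\varepsilon^{-1/b}.$$

Start from the ball of radius $1/2$ that contains $\mathscr K$, and halve the radius repeatedly. This gives

$$\log N(2^{-j},\mathscr K,\|\cdot\|)\lesssim\sum_{i=1}^j2^{i/b}\lesssim2^{j/b},$$

and (ii) follows from (5.3).

*(ii) implies (iii).* Every element of $\mathscr K'$ is the sum of a constant in $[0,1]$ and an element of $2\mathscr K$. Thus, for every $d$, the set $\mathscr K'$ can be covered by at most $e^d$ balls of radius $Cd^{-b}$.

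Let $E$ be finite-dimensional and $j\ge0$. Apply Lemma 5.2 repeatedly, each time lowering the dimension to the next power of two, until it is at most $2^j$. This produces $F\subset E$ with $\dim F\le2^j$ and

$$\int\|\phi_z^E-\phi_z^F\|\,dG_0(z)\lesssim\sum_{i\ge j}2^{i(1/2-b)}\lesssim2^{j(1/2-b)}. \tag{5.4}$$

The series converges because $b>1/2$. Taking $j=0$ and using (5.1), we get $\int\|\phi_z^E\|\,dG_0\le C$ uniformly in $E$.

Now let $E_l$ consist of the functions measurable for the $l$th member of an increasing sequence of finite $\sigma$-fields generating $\mathscr A$. Then $\phi_z^{E_l}$ is the conditional expectation of $\phi_z\in L_1(P_0)$. By martingale convergence, $\|\phi_z^{E_l}\|$ increases to $\|\phi_z\|$. Monotone convergence gives $\int\|\phi_z\|\,dG_0\le C$, and dominated convergence then gives $\int\|\phi_z-\phi_z^{E_l}\|\,dG_0\to0$. Together with (5.4), this proves (iii).

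*(iii) implies (i).* Choose $V$ of dimension at most $d$ such that the components $\rho_z$ of $\phi_z$ orthogonal to $V$ satisfy $\delta:=\int\|\rho_z\|\,dG_0\lesssim d^{1/2-b}$. The positive operator

$$Q=\int\frac{\rho_z\otimes\rho_z}{\|\rho_z\|}\,dG_0(z),$$

with the integrand read as zero when $\rho_z=0$, has trace $\delta$. Let $W$ be spanned by its leading $d$ eigenvectors. If $f$ is a unit vector orthogonal to $V+W$ and $|g|\le1$, then

$$\langle Sg,f\rangle^2\le\Big(\int|\langle\rho_z,f\rangle|\,dG_0\Big)^2\le\delta\,\langle Qf,f\rangle\le\delta^2/d.$$

Lemma 5.1 yields $r_n(G_0)\lesssim d/n+d^{-2b}$. Take $d=\lceil n^{1/(2b+1)}\rceil$. □

**6. Approximation by random atoms.** The first lemma extends Carathéodory's theorem to points that are close to a subspace only on average.

LEMMA 6.1. *Let $y_1,\ldots,y_M$ be points of a Hilbert space with average $\bar y$. Suppose that $M^{-1}\sum_i\mathrm{dist}(y_i,V)\le\delta$, where $\delta>0$, $\dim V\le d$ and $d\ge1$. Then there is a probability vector $w$ with at most $7d$ nonzero coordinates such that*

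$$\Big\|\sum_iw_iy_i-\bar y\Big\|^2\le8\delta^2/d.$$

PROOF. Let $\rho_i$ be the component of $y_i$ orthogonal to $V$. Put

$$c_i=\|\rho_i\|+\delta,\qquad u_i=\rho_i/c_i,\qquad t_i^0=c_i/M,\qquad\sigma=\sum_it_i^0\le2\delta,\qquad\tau=\sigma/d.$$

Repeating every point the same number of times changes neither $\bar y$ nor $\sigma$. We may therefore assume that $t_i^0\le\tau$ for all $i$.

Consider the polytope of all $t\in[0,\tau]^M$ with

$$\sum_it_i=\sigma,\qquad\sum_it_i/c_i=1,\qquad\sum_i(t_i-t_i^0)\,\mathrm{Proj}_Vy_i/c_i=0.$$

It contains $t^0$, and there are at most $d+2$ equations. Let $t$ minimize over this polytope the function

$$\Phi(t)=\Big\|\sum_i(t_i-t_i^0)u_i\Big\|^2+2\sum_it_i(\tau-t_i),$$

and set $w_i=t_i/c_i$. Then $w$ is a probability vector and $\sum_iw_iy_i-\bar y=\sum_i(t_i-t_i^0)u_i$. The squared norm of this vector is at most $\Phi(t)\le\Phi(t^0)\le2\tau\sigma\le8\delta^2/d$.

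It remains to count the nonzero coordinates. At most $d$ coordinates of $t$ equal $\tau$. Let $I=\{i:0<t_i<\tau\}$. The vectors $v$ supported on $I$ that preserve the equations form a space of dimension at least $|I|-d-2$. Both small perturbations $t\pm\epsilon v$ are feasible, so minimality gives $\|\sum_iv_iu_i\|^2\ge2\sum_iv_i^2$.

Thus the Gram matrix of $(u_i)_{i\in I}$ has at least $|I|-d-2$ eigenvalues that are not smaller than 2. Its trace is at most $|I|$, whence $|I|\le2d+4$. The total count is at most $3d+4\le7d$. □

The existence of one good finite mixture does not bound the prior mass. We need atoms drawn from $\alpha$ to be good with sufficient probability.

LEMMA 6.2. *Suppose that* (2.2) *and statement* (iii) *of Theorem 2.3 hold. For a constant $C_0$, let $\mathscr T_k$ be the set of $\mathbf z\in\mathscr Z^k$ such that $h(p_0,\sum_jw_j\psi_{z_j})<C_0k^{-b}$ for some probability vector $w$. If $C_0$ is sufficiently large, then*

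$$\alpha^k(\mathscr T_k)\ge k^{-Ck}\quad\text{for every }k\ge2.$$

PROOF. For $k<7$, a large $C_0$ makes $\mathscr T_k=\mathscr Z^k$. For $k\ge7$ put

$$d=\lfloor k/7\rfloor,\qquad d'=\lceil k^{2b/(2b-1)}\rceil,\qquad M=\lceil d'k^{2b}\rceil,\qquad\eta=k^{-2b}/M.$$

Let $V$ and $V'$ be subspaces of dimensions at most $d$ and $d'$ that attain the bounds in (iii) up to a factor 2. Let $(Z_i,Z_i')$, $i\le M$, be independent copies of the pair in (2.2).

The mean of $\phi_{Z_i}$ is the constant function 1. Split $\phi_{Z_i}$ into its projection on $V'$ and the remainder. By (5.1),

$$\mathrm E\Big\|\frac1M\sum_i\phi_{Z_i}-1\Big\|\le\sqrt{d'/M}+2\int\mathrm{dist}(\phi_z,V')\,dG_0(z)\lesssim k^{-b}.$$

Moreover,

$$\mathrm E\,\frac1M\sum_i\mathrm{dist}(\phi_{Z_i},V)\lesssim d^{1/2-b},\qquad\mathrm E\sum_i\|\psi_{Z_i}-\psi_{Z_i'}\|_1\le k^{-2b}.$$

By Markov's inequality, with probability at least $1/2$ none of these three variables exceeds six times the bound on its mean. On this event Lemma 6.1 gives a probability vector $w$ with at most $k$ nonzero coordinates such that

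$$h\Big(p_0,\sum_iw_i\psi_{Z_i}\Big)\le\Big\|\sum_iw_i\phi_{Z_i}-1\Big\|\lesssim k^{-b}.$$

Replacing each $Z_i$ by $Z_i'$ moves the mixture by at most $\sqrt6\,k^{-b}$ in Hellinger distance. Hence, for large $C_0$, some $k$ of the points $Z_1',\ldots,Z_M'$ form an element of $\mathscr T_k$. A union bound gives

$$\frac12\le\binom Mk\eta^{-Dk}\alpha^k(\mathscr T_k).$$

Both $M$ and $1/\eta$ are bounded by a power of $k$, and the lemma follows. □

Rational weights suffice in the definition of $\mathscr T_k$. The set is therefore measurable, and taking the first suitable vector in a fixed enumeration gives a measurable choice $w(\mathbf z)$. We use equal weights outside $\mathscr T_k$, and write $q_{\mathbf z}=\sum_jw_j(\mathbf z)\psi_{z_j}$.

**7. Proof of Theorems 2.1 and 2.2.** We use (2.1) only through statement (iii) of Theorem 2.3. The hypotheses then pass from $G_0$ to every $G\in\mathscr N(G_0)$:

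- Multiplying a subspace by $p_0/p_G$ shows that $\delta_d(G)\le3\delta_d(G_0)$.
- Take the pair in (2.2) for $\eta^2$ and reweight its law by $(dG/dG_0)(Z)$. This gives (2.2) for $G$, with $2D+1$ in place of $D$.
- If (2.4) holds, then it holds for $G$ with $2c/3$ in place of $c$.

So it suffices to treat $G=G_0$. Since $h^2\le2$, we may also assume that $n$ exceeds a constant.

Let $m_n(x_1,\ldots,x_n)=\int\prod_ip_G(x_i)\,d\Pi(G)$. The following inequality replaces a Kullback–Leibler condition. It reflects the fact that an observation missed by $q_{\mathbf z}$ can form a cluster of its own.

LEMMA 7.1. *For all $n,k$ and all $x_1,\ldots,x_n$,*

$$\int\prod_{i=1}^n\Big(q_{\mathbf z}(x_i)+\frac an\,p_\alpha(x_i)\Big)\,d\alpha^k(\mathbf z)\le(en)^a\Big(\frac{n(n+1)}{a\wedge1}\Big)^km_n(x_1,\ldots,x_n).$$

PROOF. By Lo (1984), $m_n$ is the following sum over partitions $\mathscr B$ of $\{1,\ldots,n\}$:

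$$m_n=\sum_{\mathscr B}\frac{a^{|\mathscr B|}\prod_{B\in\mathscr B}(|B|-1)!}{a(a+1)\cdots(a+n-1)}\,m_{\mathscr B},\qquad m_{\mathscr B}=\prod_{B\in\mathscr B}\int\prod_{i\in B}\psi_z(x_i)\,d\alpha(z).$$

Expand the product in the lemma by giving each $i$ a label in $\{0,1,\ldots,k\}$, where the label 0 selects $p_\alpha$. Let $n_j$ be the number of labels equal to $j$. A labeling defines a partition $\mathscr B$, in which the points labeled 0 are singletons and the other points are grouped by label.

Multinomial probabilities do not exceed 1, so $\prod_{j\ge1}w_j^{n_j}\le\prod_{j\ge1}n_j!/(n-n_0)!$. After integration, the labeling contributes at most

$$\Big(\frac an\Big)^{n_0}\frac{\prod_{j\ge1}n_j!}{(n-n_0)!}\,m_{\mathscr B}\le\Big(\frac n{a\wedge1}\Big)^k\,\frac{a^{|\mathscr B|}\prod_{B\in\mathscr B}(|B|-1)!}{n!}\,m_{\mathscr B}.$$

Each partition arises from at most $(n+1)^k$ labelings. Finally, $a(a+1)\cdots(a+n-1)\le(en)^an!$. □

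Let $p'$ be the mixture density for the law of $Z'$ in (2.2). Then $p'\le\eta^{-D}p_\alpha$ and $\|p_0-p'\|_1\le\eta$, so

$$P_0(p_0>2\eta^{-D}p_\alpha)\le P_0(p'<p_0/2)\le2\eta.$$

In particular $p_\alpha>0$ almost surely, and the posterior is well defined. Take $\eta=n^{-2}$. On an event $\Omega_n$ of probability at least $1-2/n$, we then have

$$q_{\mathbf z}(X_i)+\frac an\,p_\alpha(X_i)\ge\max\big(q_{\mathbf z}(X_i),\,e^{-\Lambda}p_0(X_i)\big)\quad\text{for all }i\text{ and }\mathbf z, \tag{7.1}$$

where $\Lambda\ge2$ is a constant multiple of $\log n$. Under (2.4), the same holds with a constant $\Lambda\ge2$. In either case put

$$k=\big\lceil(\Lambda n/\log n)^{1-2\gamma}\big\rceil.$$

Then $\Lambda nk^{-2b}\le k\log n$, and $k\log n$ has the same order as $n\varepsilon_n^2$. For large $n$ we also have $\Lambda\le k\le n$.

LEMMA 7.2. *Let $W_n=\log\big(\prod_ip_0(X_i)/m_n(X_1,\ldots,X_n)\big)$. There is a constant $C_1$ such that $P_0^n(W_n>C_1k\log n)\le3/n$.*

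PROOF. Put $u_{\mathbf z}=q_{\mathbf z}/p_0$ and $\lambda=1/\Lambda\le1/2$. Let $\nu$ be $\alpha^k$ conditioned on $\mathscr T_k$. By Lemmas 6.2 and 7.1 and by (7.1), on $\Omega_n$,

$$e^{-W_n}\ge n^{-Ck}\int\prod_i\max\big(u_{\mathbf z}(X_i),e^{-\Lambda}\big)\,d\nu(\mathbf z).$$

Jensen's inequality for the convex function $x\mapsto x^{-\lambda}$ gives

$$\mathrm E_0\,e^{\lambda W_n}1_{\Omega_n}\le n^{C\lambda k}\int\big[P_0\min(u_{\mathbf z}^{-\lambda},e)\big]^n\,d\nu(\mathbf z).$$

For every $t\ge0$,

$$\min(t^{-2\lambda},e)\le1+2\lambda(1-t)+8(1-t)^2.$$

Indeed, for $t<1/2$ the right side exceeds 3. For $t\ge1/2$, use $t^{-2\lambda}\le1+2\lambda(1/t-1)$ and $1/t-1=(1-t)+(1-t)^2/t$.

Apply this with $t=\sqrt{u_{\mathbf z}}$. Since $P_0(1-t)=h^2(p_0,q_{\mathbf z})/2$ and $P_0(1-t)^2\le h^2(p_0,q_{\mathbf z})$, the expression in square brackets is at most $1+9C_0^2k^{-2b}$ on $\mathscr T_k$. As $nk^{-2b}\le\lambda k\log n$, we obtain $\mathrm E_0e^{\lambda W_n}1_{\Omega_n}\le e^{\lambda Ck\log n}$. By Markov's inequality,

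$$P_0^n\big(\Omega_n\cap\{W_n>Ck\log n+\Lambda\log n\}\big)\le1/n.$$

Since $\Lambda\le k$, the lemma follows. □

We also use the representation of Sethuraman (1994): under $\Pi$,

$$G=\sum_{j\ge1}\xi_j\prod_{i<j}(1-\xi_i)\,\delta_{Z_j}, \tag{7.2}$$

where the $Z_j$ have law $\alpha$, the $\xi_j$ have law $\mathrm{Beta}(1,a)$, and all are independent.

PROOF OF THEOREM 2.1. We first construct a sieve. Let $\theta=1/2-\gamma$ and $J=\lceil(C_1+1)k/\theta\rceil$. The mass in (7.2) beyond the first $J$ terms is $e^{-\Gamma}$, where $\Gamma$ has the gamma distribution with shape $J$ and rate $a$. For large $n$, this mass exceeds $1/n$ with probability at most

$$(a\log n)^J/J!\le(ea\log n/J)^J\le n^{-\theta J}.$$

Take the partition in (2.3) with $\eta=1/n$, and let $B(z)$ be the cell containing $z$. Then $\mathrm E\,\alpha(B(Z_1))^{s-1}\le n^D$. With $D'=(D+1)/(1-s)$, Markov's inequality gives

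$$\Pr\Big(\prod_{j\le J}\alpha(B(Z_j))<n^{-D'J}\Big)\le n^{-J}.$$

At most $n^{D'J}$ sequences of $J$ cells have a product of masses at least $n^{-D'J}$. Choose one point in each cell, and a $1/n$-net of the $J$-simplex in $\ell_1$ with at most $(3n)^J$ elements. These choices define a set $\mathscr F$ of finite mixtures with $|\mathscr F|\le n^{Ck}$.

Truncate (7.2) and renormalize, move each atom to the chosen point of its cell, and round the weights. Outside a set of prior probability $2n^{-\theta J}$, this shows that $p_G$ lies within $L_1$-distance $4/n$ of $\mathscr F$.

Next we construct tests. Suppose that a convex set of densities lies at Hellinger distance at least $r$ from $p_0$. Then there is a test of $p_0$ against this set with both error probabilities at most $e^{-nr^2/2}$. This result is due to Birgé and Le Cam; see (7.3) and (7.4) of Ghosal, Ghosh and van der Vaart (2000).

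Let $r^2=2Rk\log n/n$ for a large constant $R$. The $L_1$-balls of densities of radius $4/n$ around the elements of $\mathscr F$ are convex and have Hellinger diameter at most $\sqrt{8/n}\le r$. Take the maximum of the tests for those balls that contain a density farther than $2r$ from $p_0$.

On the event $W_n\le C_1k\log n$, the denominator $\int\prod_i(p_G/p_0)(X_i)\,d\Pi(G)$ of the posterior is at least $n^{-C_1k}$. Lemma 7.2 and Fubini's theorem now give

$$\mathrm E_0\Pi\big(h(p_G,p_0)>2r\mid X_1,\ldots,X_n\big)\le\frac3n+|\mathscr F|\,n^{-Rk}+n^{C_1k}\big(2n^{-\theta J}+n^{-Rk}\big).$$

For large $R$ the right side is at most $C/n$. The posterior risk is therefore at most $4r^2+2C/n\lesssim\varepsilon_n^2$. □

PROOF OF THEOREM 2.2. For (2.6) we use the martingale argument of Walker (2004), which builds on Barron (1987). Let $h_i=h(\hat p_i,p_0)$. The affinity $1-h_i^2/2$ is positive, because $\hat p_i\ge ap_\alpha/(a+i)$. By successive conditioning,

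$$L_n=\prod_{i=1}^n\frac{\sqrt{\hat p_{i-1}(X_i)/p_0(X_i)}}{1-h_{i-1}^2/2}$$

has mean 1. Since $m_n=\prod_i\hat p_{i-1}(X_i)$, we have $\sum_{i<n}h_i^2\le W_n+2\log L_n$. By Lemma 7.2 and Markov's inequality, the right side is at most $(C_1k+2)\log n$ with probability at least $1-4/n$. The sum never exceeds $2n$, and (2.6) follows.

For (2.5), now choose $k\ge2$ of order $\varepsilon^{-1/b}$ such that $C_0k^{-b}\le\varepsilon/2$. In (7.2), condition on $\mathbf z=(Z_1,\ldots,Z_k)\in\mathscr T_k$. The weights $w(\mathbf z)$ correspond to values $\xi_1^*,\ldots,\xi_k^*\in[0,1]$ with $\xi_k^*=1$.

Changing one $\xi_j$ by $t$ moves $p_G$ by at most $2t$ in $L_1$. Put $t=\varepsilon^2/(8k)$. If $|\xi_j-\xi_j^*|\le t$ for all $j\le k$, then $h(p_G,q_{\mathbf z})\le\varepsilon/2$ and hence $h(p_G,p_0)\le\varepsilon$. Every subinterval of $[0,1]$ of length $t$ has $\mathrm{Beta}(1,a)$ probability at least $(a\wedge1)t^{a\vee1}$. By Lemma 6.2, the prior mass in (2.5) is at least

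$$k^{-Ck}\big((a\wedge1)t^{a\vee1}\big)^k\ge\exp\big(-C'\varepsilon^{-1/b}\log(1/\varepsilon)\big).\qquad\square$$

**8. Proof of Theorem 2.4.** We construct a kernel under which a good mixing distribution must be both diffuse and correlated with a given pattern of signs. A prior chosen without knowledge of the pattern gives very little mass to such distributions.

Choose integers $\ell\ge3$ and $L$ with $\ell>1/\kappa$ and $\ell/L\le1-4\gamma$. For $j\ge1$ put

$$I_j=(2^{-j},2^{1-j}],\qquad M_j=2^{\ell j},\qquad N_j=2^{Lj}.$$

Divide $I_j$ into $N_j$ equal cells and group the cells in pairs. Let $v:\mathscr Z\to\{-1,1\}$ be constant on cells, with opposite signs on the two cells of each pair. Put $dG_0=(1+v/2)\,d\alpha$, so that $G_0\in\mathscr N(\alpha)$.

For $z\in I_j$, let $\chi_z$ be the law of the following report:

- With probability $1/2$ it is the *sign report* $(j,v(z))$.
- Otherwise it is the *set report* $(j,U)$, where $U$ is uniform among the sets of $N_j/M_j$ cells of $I_j$ that include the cell of $z$.

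The sample space is countable. Define $\psi_z=\frac12\chi_z+\frac12\int\chi_{z'}\,d\alpha(z')$.

Condition (2.2) holds with $Z'=Z$. The kernel is constant on cells, and $\sum_jN_j^{1-s}2^{-js}<\infty$ for $s>L/(L+1)$, which gives (2.3). Finally $\psi_z\ge p_\alpha/2\ge p_0/3$, which is (2.4).

LEMMA 8.1. *Condition* (2.1) *holds for every choice of $v$.*

PROOF. Each $G\in\mathscr N(G_0)$ has the form $(1+g)\alpha$ with $-3/4\le g\le5/4$. Moreover $p_G=p_\alpha(1+\tilde Sg/2)$, where $\tilde Sg$ is the conditional mean of $g(Z)$ given a report from $\chi_Z$, with $Z\sim\alpha$.

Let $J\ge0$ be the largest integer with $2^{LJ}\le\sqrt n$. Let $V$ be spanned by two families of functions. The first consists of $\tilde S1_B$, for the cells $B$ of $I_1,\ldots,I_J$. The second consists, for $J<j\le\log_2n$, of the indicators of $(j,1)$, of $(j,-1)$, and of the event that the report is a set report from $I_j$. Then $\dim V\lesssim\sqrt n$.

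On a set report $(j,U)$, the function $\tilde Sg$ is the average of $g$ over $U$. This is the mean of a simple random sample of $N_j/M_j$ cell averages, so its variance is at most $2M_j/N_j$. Reports with $j>\log_2n$ have total probability at most $2/n$. Hence, in $L_2(P_\alpha)$,

$$\mathrm{dist}^2(\tilde Sg,V)\lesssim\sum_{j>J}\frac{M_j}{N_j}+\frac1n\lesssim n^{-(1-\ell/L)/2}\le n^{-2\gamma}.$$

Apply Lemma 5.1 with $p_*=p_\alpha$. □

Now choose the signs of the pairs independently and uniformly at random. Let

$$\mathscr G_j=\{G:\|p_G-p_0\|_1\le2^{-j-7}\}.$$

This set depends on $v$ through both the kernel and $G_0$.

LEMMA 8.2. *For every fixed $G$, we have $\Pr_v(G\in\mathscr G_j)\le\exp(-M_j/1024)$.*

PROOF. Write $w=2^{-j}$. Let $H$ be the union of the $M_j/8$ cells of $I_j$ with the largest $G$-mass, ties being broken by position. This set does not depend on $v$.

Suppose that $G\in\mathscr G_j$. Each type of report enters $p_G-p_0$ with weight $1/4$. For each type, the laws of the report under $G$ and $G_0$ therefore differ by at most $w/32$ in $L_1$. The sign reports give

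$$G(I_j)\le2w,\qquad\int_{I_j}v\,dG\ge\frac w2-\frac w{32}.$$

A set report includes a cell of $H$ with probability at least $G(H)$ under $G$. Under $G_0\le\frac32\alpha$, this probability is at most $3w/16$. Thus $G(H)\le3w/16+w/32$, and so

$$\int_{I_j\setminus H}v\,dG\ge w/4. \tag{8.1}$$

If $G(I_j)>2w$, the probability in the lemma is zero. Otherwise each cell of $I_j\setminus H$ has mass at most $16w/M_j$. The left side of (8.1) is then a sum of independent signs whose squared coefficients add up to at most $32w^2/M_j$. By Hoeffding's inequality, (8.1) has probability at most $\exp(-M_j/1024)$. □

To finish, let $n_j=\lfloor M_j/4096\rfloor$, and consider only those $j$ for which $n_j\ge1$. By Lemma 8.2 and Fubini's theorem,

$$\mathrm E_v\sum_j3^{n_j}\Pi_{n_j}(\mathscr G_j)\le\sum_je^{-M_j/2048}<\infty.$$

Fix a $v$ for which the sum on the left is finite. Every mixture satisfies $p_G\ge p_0/3$, so $\int\prod_{i\le n}(p_G/p_0)(X_i)\,d\Pi_n(G)\ge3^{-n}$. Consequently,

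$$\mathrm E_0\Pi_{n_j}(\mathscr G_j\mid X_1,\ldots,X_{n_j})\le3^{n_j}\Pi_{n_j}(\mathscr G_j)\to0.$$

The set $\mathscr G_j$ contains every $G$ with $h(p_G,p_0)\le2^{-j-8}$. Since $\ell\kappa>1$, this radius exceeds $n_j^{-\kappa}$ for all large $j$. □
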